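# Robotic Valve Turning Under Load: The Exact Threshold Between Alignment and Whirl

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaction torque feedback can align a spinning two-finger gripper with a freely rotating valve. We ask what happens when the valve resists. We use the quasi-static point-contact model for which the feedback was designed, with admittance $\beta$, spin rate $\omega$, and a constant load torque $L$ smaller than the grasp stiffness $K$. The published implementation discards the axial torque. We prove that it makes alignment locally asymptotically stable if and only if $\mu=\beta L/\omega\le 1$. Just above this threshold, the gripper axis has a stable whirling motion with amplitude of order $(\mu-1)^{1/4}$. A stable whirl also exists for any fixed $\mu>1$ if the grasp is stiff enough. As $L/K\to0$, its cone angle tends to $\arccos(\mu-\sqrt{\mu^2-1})$, about $30^\circ$ at $\mu=1.01$. Keeping the axial torque removes the threshold. For all stable cases with $L<K/3$, we give an explicit region of attraction that is independent of $\beta$ and $\omega$.

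## I. INTRODUCTION

A robot that operates a valve has to work against packing friction, seals and fluid pressure. The torque that it transmits about the stem can be much larger than the transverse torques that reveal a misaligned grasp. It is therefore tempting to remove the axial component before using the measurement for alignment.

Xing et al. [1] combined passive and active compliance to turn a valve with a mobile manipulator. Henshaw [2] proved stability of a scheme that learns tool kinematics from wrist wrenches, and applied it to peg insertion. Golani et al. [3] modeled a two-finger grasp by springs and related its reaction torques to the axial misalignment. Kumar et al. [4], the closest work to this one, turned that relation into a feedback law. Their stability argument uses persistent excitation [5], and assumes a frictionless valve and a state that varies little during one turn. Their simulation and their experiment both delete the axial torque before applying the law. For a frictionless valve this changes nothing, so their analysis cannot detect its effect.

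Torque-driven instability is familiar in mechanics. Iwatsubo and Saigo [6] and DeSmidt et al. [7] studied lateral vibration of loaded rotors driven through a Hooke joint, whose kinematics a stiff two-finger grasp shares. The stability of a twisted shaft is also known to depend on how the torque vector follows the deflection, an observation that goes back to Nicolai and Ziegler [8], [9]. Those works concern elastic structures with inertia. To our knowledge, the alignment loop of [4] has not been analyzed under load.

We show that deleting the axial torque makes the gripper axis precess at rate $\beta L$. Alignment fails exactly when this precession is faster than the spin, so turning a tight valve more slowly can destabilize the loop. The main tool is an exact balance law for the nonlinear system. Section II derives it. Section III proves the threshold and the region of attraction. Section IV finds the whirl, both near the threshold and for stiff grasps. Section V discusses implementation. All results are analytical.

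Our notation is as follows. The valve frame is $(x_V,y_V,z_V)$. In it, the gripper axis is
$$z=(\rho\cos\varphi,\ \rho\sin\varphi,\ q),\qquad \rho=\sin\delta,\quad q=\cos\delta,\quad R=\rho^2,$$
where $\delta\in[0,\pi/2)$ is the misalignment. The unit vectors $e_\delta$ and $e_\varphi$ point in the directions of increasing $\delta$ and $\varphi$. Subscripts such as those in $\psi_\varphi$ and $\psi_R$ denote partial derivatives.

## II. METHODOLOGY

### A. Loaded Valve Interaction Model

As in [3], [4], the gripper frame and the finger direction $g$ are
$$y_G=\frac{z\times x_V}{\|z\times x_V\|},\quad x_G=y_G\times z,\quad g=\cos\theta\,x_G+\sin\theta\,y_G,\quad \theta=\omega t, \tag{1}$$
with $\omega>0$. For the valve angle $\alpha$, put $v=\cos\alpha\,x_V+\sin\alpha\,y_V$ and $u=z_V\times v$. Two springs of stiffness $k$ join the points $p_G\pm r_Gg$ to $\pm r_Vv$. Their energy and the torque of [4, eq. (13)] are
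$$E=\text{const}-K\,g\cdot v,\qquad \tau=K\,v\times g,\qquad K=2kr_Gr_V. \tag{2}$$

We replace the free-valve condition $\partial_\alpha E=0$ by $-\partial_\alpha E=L$, where $L$ is constant and $0<L<K$. Put $\ell=L/K$ and $s=g\cdot z_V$. On the stable branch $\partial_\alpha^2E>0$,
$$g=cv+\ell u+sz_V,\qquad c=\sqrt{1-\ell^2-s^2},\qquad \tau=Lz_V-Ksu. \tag{3}$$
We work on the cap $D=\{q>\ell\}$. Since $|s|\le\rho$, this branch exists there for every $\theta$.

### B. Two Haptic Update Control Laws

Let $\beta>0$. The *full-torque law* is the one written in [4, eq. (14)]:
$$\dot z=-\beta\,\tau\times z. \tag{4}$$
The *transverse law* is the one run in [4, Sec. IV and eq. (30)]:
$$\dot z=-\beta\,\big(\tau-(\tau\cdot z_V)z_V\big)\times z. \tag{5}$$
Put $\kappa=\beta K$. Since $g\cdot z=0$, both laws take the form
$$\dot z=-\kappa(v\cdot z)\,g+b\,z_V\times z, \tag{6}$$
with $b=0$ for (4) and $b=\beta L$ for (5). We write
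$$\nu=\omega-b,\qquad \mu=\beta L/\omega,\qquad c_0=\sqrt{1-\ell^2}.$$
After rescaling time, each law depends only on $\ell$ and $\mu$.

### C. Balance Law

Let $\delta>0$. The vector $x_G$ is the normalized projection of $x_V$ onto $z^\perp$, so it is a positive multiple of $q\cos\varphi\,e_\delta-\sin\varphi\,e_\varphi$. Therefore
$$g=\cos\chi\,e_\varphi-\sin\chi\,e_\delta,\qquad \chi=\theta-\psi-\tfrac\pi2,\qquad \psi=\arg(q\cos\varphi+i\sin\varphi).$$
We choose the branch for which $f=\psi-\varphi$ satisfies $|f|<\pi/2$. Define
$$\lambda=\arcsin(\ell/q),\qquad \xi=\chi-\lambda,\qquad \eta=\theta-\varphi-\tfrac\pi2=\xi+f+\lambda.$$
Differentiation gives
$$\psi_\varphi=\frac{q}{1-R\cos^2\varphi}\in[q,1/q],\qquad |f_\delta|=\frac{\rho|\sin\varphi\cos\varphi|}{q^2\cos^2\varphi+\sin^2\varphi}\le\frac{\rho}{2q},\qquad \lambda_\delta=\frac\rho q\tan\lambda. \tag{7}$$

**Lemma 1.** *On $D\setminus\{z_V\}$, equation (6) reads*
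$$\dot\delta=-\kappa\rho a\sin\chi,\qquad \dot\varphi=b+\kappa a\cos\chi,\qquad a=h\sin\xi. \tag{8}$$
*The function $h(R,\chi,\ell)$ is $\pi$-periodic in $\chi$ and smooth, also across $R=0$ and $\ell=0$. It equals $1$ when $R=0$, and $q$ when $\ell=\xi=0$. Moreover,*
$$q\cos\lambda\le h\le\frac{1+\sin\lambda}{q},\qquad |a|\le1,\qquad |\dot\varphi|\le\kappa. \tag{9}$$

The proof is in Appendix A. Now let $\Phi(\delta)$ be a primitive of $\cos\lambda\cot\delta$. Then $d\Phi/d\log\rho=\cos\lambda$, so $\Phi$ is increasing and tends to $-\infty$ as $\delta\to0$.

**Lemma 2.** *Every solution in $D\setminus\{z_V\}$ satisfies*
$$\frac{d}{dt}(\Phi-\ell\eta)=-\ell\nu-\kappa qh\sin^2\xi. \tag{10}$$

*Proof.* By (8), $\dot\Phi=-\kappa qa\cos\lambda\sin\chi$ and $\dot\eta=\nu-\kappa a\cos\chi$. Since $\ell=q\sin\lambda$, we obtain $\dot\Phi-\ell\dot\eta=-\ell\nu-\kappa qa\sin(\chi-\lambda)$. ∎

The last term in (10) is never positive. The term before it changes sign when the precession overtakes the spin.

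## III. STABILITY ANALYSIS

System (6) is smooth and periodic in time, and alignment, $z=z_V$, is an equilibrium. By uniqueness, every other solution has $\delta>0$ throughout.

### A. Exact Threshold

**Theorem 1.** *Let $0<L<K$ and $\beta,\omega>0$.*

*(i) Alignment is locally exponentially stable under the full-torque law, and under the transverse law if $\beta L<\omega$.*

*(ii) Under the transverse law with $\beta L>\omega$, it is unstable. The initial axes whose solutions stay in $D$ and converge to $z_V$ form a set of area zero.*

*(iii) Under the transverse law with $\beta L=\omega$, it is locally uniformly asymptotically stable.*

*Proof.* (i–ii) Let $(m_1,m_2)$ be the horizontal part of $z$, expressed in the frame rotated by $\theta$ about $z_V$. At alignment, $v=c_0g-\ell\,z_V\times g$. The linearization of (6) is thus
$$\begin{pmatrix}\dot m_1\\ \dot m_2\end{pmatrix}=\begin{pmatrix}-\kappa c_0&\nu+\beta L\\ -\nu&0\end{pmatrix}\begin{pmatrix}m_1\\ m_2\end{pmatrix}. \tag{11}$$
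The trace is negative. The determinant is $\omega(\omega+\beta L)$ for the full-torque law and $\omega(\omega-\beta L)$ for the transverse law. This proves (i).

In case (ii), the period map has a hyperbolic saddle at $z_V$. Each convergent orbit eventually lies on its local stable curve. The preimages of this curve are countably many sets of area zero.

(iii) Here $\nu=0$. Put $\lambda_0=\arcsin\ell$. By (7) and (8),
$$\dot\xi=-\kappa\sin\xi\cos(\xi+\lambda_0)+O(R),$$
uniformly in the angles. Fix $0<\xi_1<\pi/2-\lambda_0$. For $\delta$ below some $\delta_1>0$, we have $\dot\xi<0$ on $\xi_1+\pi\mathbb Z$ and $\dot\xi>0$ on $-\xi_1+\pi\mathbb Z$. While $\delta\le\delta_1$, the real variable $\xi$ therefore stays within $\pi$ of its initial value, and $\eta$ stays within $3\pi$ of its initial value. Lemma 2 gives
$$\Phi(\delta(t))\le\Phi(\delta(t_0))+3\pi\ell.$$
As $\Phi(0^+)=-\infty$, this proves uniform stability.

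Take a solution that stays in $\delta\le\delta_1$. If the nonincreasing function $\Phi-\ell\eta$ tends to $-\infty$, then $\delta\to0$. Otherwise $(\delta,\varphi\bmod2\pi,\xi)$, which obeys an autonomous equation, stays in a compact set with $\delta>0$. LaSalle's invariance principle [10] then gives a solution with $\delta>0$ and $\sin\xi\equiv0$.

On that solution $\delta$ is constant and $\dot\varphi=\omega$. Hence $0=\dot\xi=\omega(1-\psi_\varphi)$ for all $\varphi$, which contradicts (7). Thus $\delta\to0$. Asymptotic stability is uniform because the system is periodic. ∎

### B. Region of Attraction

The next result shows that the region of attraction does not shrink to a point as the threshold is approached.

**Theorem 2.** *Let $0<\ell<1/3$. Use the full-torque law with any $\beta,\omega>0$, or the transverse law with $\beta L\le\omega$. If*
$$\sin^2\delta(0)\le e^{-10\ell}\big(1-\sqrt{3\ell}\big), \tag{12}$$
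*then the solution stays in $D$, converges to $z_V$, and satisfies*
$$\sin\delta(t)\le e^{5\ell-rt}\sin\delta(0),\qquad r=\frac{\beta L\,\nu}{2(\kappa+2\nu)}\ge0. \tag{13}$$

*Proof.* We may assume $\delta(0)>0$. Put $\gamma=\kappa/(\kappa+2\nu)\in(0,1]$ and
$$U=\Phi-\gamma\ell\big(f+\lambda+\tfrac12\sin2\xi\big).$$
On the cap $D_1=\{q^4\ge3\ell\}\subset D$, we have $\sin\lambda\le1/3$. Hence $\lambda<0.34$, $\cos\lambda>0.94$ and $\tan\lambda<1/2$. Appendix B shows that on $D_1$,
$$\dot U\le-\frac{\kappa\ell}{4}\big(\sin^2\xi+(1-\gamma)\cos^2\xi\big)\le-r. \tag{14}$$

The bracket in the definition of $U$ varies by less than $\pi+0.34+1<4.5$. While the solution is in $D_1$, it follows that $\Phi(\delta(t))-\Phi(\delta(0))\le4.5\ell-rt$. Since $d\Phi/d\log\rho\in[0.94,1]$,
$$\log\frac{\rho(t)}{\rho(0)}\le4.8\ell-rt.$$
By (12), the solution never reaches the boundary $\rho^2=1-\sqrt{3\ell}$ of $D_1$. This proves (13), and convergence when $\nu>0$.

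If $\nu=0$, then $U$ is nonincreasing, periodic in both angles, and within a bounded distance of $\Phi$. If $U$ were bounded below, (14) and the invariance principle would give a solution with $\delta>0$ and $\sin\xi\equiv0$. This was excluded in the proof of Theorem 1(iii). Hence $U\to-\infty$ and $\delta\to0$. ∎

## IV. WHIRL BEYOND THE THRESHOLD

This section concerns the transverse law. A *whirl* is a solution with $\delta>0$ and
$$\delta(t+\pi/\omega)=\delta(t),\qquad \varphi(t+\pi/\omega)=\varphi(t)+\pi.$$
The gripper axis then circles the valve axis once per turn. The solution $z(t+\pi/\omega)$ is the *opposite* whirl.

We use $(R,\varphi,\xi)$ as coordinates for $(z,\theta)$. With a prime denoting $d/d(\kappa t)$, Lemma 1 gives
$$R'=-2Rqa\sin\chi,\qquad \varphi'=\ell+a\cos\chi,\qquad \xi'=\frac\ell\mu-\psi_\varphi\varphi'-(\psi_R+\lambda_R)R'. \tag{15}$$
This system is autonomous, $\pi$-periodic in $\varphi$ and $\xi$, and smooth across $R=0$ and $\ell=0$.

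Consider the return map that advances $\varphi$ from $0$ to $\pi$. A fixed point $(R,\xi)$ with $R>0$ gives a whirl, since $\theta=\xi+\lambda+\psi+\pi/2$ then also advances by $\pi$. The whirl is exponentially stable if both multipliers lie inside the unit circle.

We use two standard results, valid for any finite order of smoothness $j$.

**Center manifold theorem** [11]. *Suppose that a smooth map has a fixed point with no multiplier outside the unit circle. Then it has a locally invariant $C^j$ manifold tangent there to the generalized eigenspace of the multipliers on the circle.*

**Fenichel's theorem** [12]. *Suppose that a smooth family of vector fields has, at parameter $\ell=0$, a manifold of equilibria whose transverse eigenvalues have negative real parts. Then any compact piece $M_0$ continues to locally invariant manifolds $M_\ell$, jointly $C^j$ in the point and in $\ell$. Each solution starting in a fixed neighborhood of $M_0$ approaches a solution on $M_\ell$ exponentially, for as long as the latter stays in $M_\ell$.*

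### A. Onset of Whirl

**Theorem 3.** *Fix $0<\ell<1$. For all $\mu>1$ close enough to $1$, the transverse law has an exponentially stable whirl with*
$$\delta(t)^4=8(1+3\ell^2)(\mu-1)+O\big((\mu-1)^{3/2}\big), \tag{16}$$
*uniformly in $t$.*

*Proof.* (i) *Reduction.* Put $\epsilon=\mu-1$ and $\sigma=c_0/\ell$. Near $(R,\epsilon,\xi)=0$ we have $\varphi'>0$, and $\psi_\varphi=1+\frac R2\cos2\varphi+O(R^2)$. To first order in $(R,\epsilon,\xi)$, system (15) is
$$\frac{dR}{d\varphi}=\frac{d\epsilon}{d\varphi}=0,\qquad \frac{d\xi}{d\varphi}=-\sigma\xi-\epsilon-\frac R2\cos2\varphi.$$
The return map, with $\epsilon$ included as a variable, has multipliers $1,1,e^{-\pi\sigma}$. It therefore has a $C^4$ center manifold $\xi=X(R,\epsilon)$.

The tangent plane consists of the initial values of the periodic solutions of the linear system. So the solution starting on this manifold at $(R,\epsilon)$ satisfies, for $0\le\varphi\le\pi$,
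$$\xi(\varphi)=-\frac\epsilon\sigma-\frac R2\,\frac{\sigma\cos2\varphi+2\sin2\varphi}{\sigma^2+4}+O(R^2+\epsilon^2). \tag{17}$$
Since $R'$ contains the factor $R$, the return map on the manifold is $R\mapsto Re^{2G(R,\epsilon)}$. Here $G$ is $C^4$ and $G(0,0)=0$.

(ii) *Return map.* Let $R>0$, and let $\Delta$ denote the change over one return. We integrate (10), using $\omega\Delta t=\pi+\Delta\eta$ and $\nu=-\omega\epsilon$:
$$\Delta\Phi-\ell\mu\,\Delta\eta=\pi\ell\epsilon-\int_0^\pi\frac{qh\sin^2\xi}{\ell+a\cos\chi}\,d\varphi. \tag{18}$$
As $\Delta\log\rho=G$, we have $\Delta\Phi=(c_0+O(R))G$. At both ends $f=0$ and $\eta=X+\lambda$, a smooth function of $(R,\epsilon)$. Thus $\Delta\eta=O(\Delta R)=O(R)G$.

By (17), the integral equals
$$\frac\pi\ell\left(\frac{\epsilon^2}{\sigma^2}+\frac{R^2}{8(\sigma^2+4)}\right)+O(R^3+|\epsilon|^3).$$
Since $\ell^2(\sigma^2+4)=1+3\ell^2$, equation (18) becomes
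$$G=\frac{\pi\ell}{c_0}\left(\epsilon-\frac{R^2}{8(1+3\ell^2)}\right)+O(\epsilon^2+|\epsilon|R+R^3).$$

(iii) *Fixed point.* At the origin, $G_\epsilon>0$, $G_R=0$ and $G_{RR}<0$. By the implicit function theorem, the zeros of $G$ form a curve
$$\epsilon=\frac{R^2}{8(1+3\ell^2)}+O(R^3).$$
On this curve $G_R<0$ for small $R>0$. The multiplier $1+2RG_R$ therefore lies in $(0,1)$, and the other multiplier is close to $e^{-\pi\sigma}$. Along the orbit $\delta^4=R^2(1+O(R))$, which gives (16). ∎

### B. Stiff Grasp

**Theorem 4.** *Fix $\mu>1$. For all small enough $\ell>0$, the transverse law has an exponentially stable whirl with*
$$\cos\delta(t)=\mu-\sqrt{\mu^2-1}+O(\ell), \tag{19}$$
*uniformly in $t$. Fix also an initial axis with $\delta(0)<\pi/2$ and $z(0)\cdot y_V\ne0$. If $\ell$ is small enough, depending on $\mu$ and $z(0)$, the solution converges to this whirl or to its opposite.*

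*Proof.* (i) *Slow manifold.* Put $q_*=\mu-\sqrt{\mu^2-1}$. Take a compact interval $I\subset(0,1)$ with $1-q_*^2$ in its interior. At $\ell=0$, the set $\{\xi=0\}$ consists of equilibria of (15), with transverse eigenvalue $-q\psi_\varphi<0$.

Apply Fenichel's theorem with $\varphi$ taken modulo $\pi$ and $R$ in an interval slightly larger than $I$. It gives a manifold $\xi=\ell Y(R,\varphi,\ell)$. On it, $a=\ell qY+O(\ell^2)$ and $\chi=\ell(Y+1/q)+O(\ell^2)$. Consequently,
$$\varphi'=\ell(1+qY)+O(\ell^2),\qquad R'=-2\ell^2R\,qY(1+qY)+O(\ell^3).$$
Invariance gives $\xi'=\ell(Y_RR'+Y_\varphi\varphi')=O(\ell^2)$. The last equation of (15) then forces
$$1+qY=\frac1{\mu\psi_\varphi}+O(\ell).$$
In particular $\varphi'>0$, and by (7),
$$\frac{d\log R}{d\varphi}=2\ell\left(1-\frac{1-R\cos^2\varphi}{\mu q}\right)+O(\ell^2).$$

(ii) *Return map.* Integration over $[0,\pi]$ gives
$$\log R\ \mapsto\ \log R+2\pi\ell\left(1-\frac{q+q^{-1}}{2\mu}\right)+O(\ell^2). \tag{20}$$
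The error bound holds in $C^1(I)$, by the joint smoothness of $Y$. The bracket has a negative derivative in $R$ and vanishes at $q=q_*$.

For small $\ell$, the map (20) therefore sends $\log I$ into itself, with derivative in $(0,1)$. It has a unique fixed point, which attracts the whole interval and has $q=q_*+O(\ell)$. Between returns, $R$ changes by $O(\ell)$. Together with the normal attraction, this proves exponential stability and (19).

(iii) *Attraction.* At $\ell=0$, system (15) describes $z'=-(v\cdot z)x_G$, with $\theta$ frozen at $0$. The axis stays on the half great circle through $\pm x_V$ and $z(0)$. This arc misses $z_V$, because $z(0)\cdot y_V\ne0$.

On the arc, $\delta'=-\rho h\sin^2\chi$ vanishes only at the highest point. So $z$ converges to that point, where $0<R<1$ and $\xi\in\pi\mathbb Z$. Enlarge $I$ to contain this value of $R$ in its interior. For small $\ell$, uniqueness in (ii) shows that the whirl is unchanged.

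By continuous dependence, for small $\ell$ the solution enters the attracting neighborhood of the slow manifold, or of its translate by $\pi$ in $\xi$. By (ii), it converges to the whirl or to its opposite. ∎

The two calculations check each other. The relation $\mu=(q+q^{-1})/2$ gives $\mu-1=\delta^4/8+O(\delta^6)$, in agreement with the coefficient in (16) at $\ell=0$. The factor $1/\psi_\varphi$ that sets the cone angle is the classical speed ratio of a Hooke joint.

## V. CONSEQUENCES FOR IMPLEMENTATION

*Minimum speed.* The experiment in [4] uses $\beta=0.18\ \mathrm{rad\,(Nm\cdot s)^{-1}}$. With this gain, the model's threshold load is about $3.5$ Nm at one turn per ten seconds, and $0.58$ Nm at one turn per minute. We make no claim that this mechanism caused the residual errors reported there.

*Size of the effect.* In the stable cases, (12) covers initial misalignments of $15^\circ$, $37^\circ$ and $59^\circ$ for $\ell\le0.15$, $0.05$ and $0.01$, respectively. The certified angle tends to $90^\circ$ as $\ell\to0$. Above the threshold, a small excess produces a wide cone, as Table I shows. By (20), the drift toward the cone is slow: for fixed $\mu$, it takes on the order of $K/L$ turns.

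**TABLE I:** Whirl angle in the limit $L/K\to0$, from (19).

| $\beta L/\omega$ | 1.001 | 1.01 | 1.1 | 1.25 | 2 |
|---|---|---|---|---|---|
| $\delta$ | $17.0^\circ$ | $29.7^\circ$ | $50.1^\circ$ | $60^\circ$ | $74.5^\circ$ |

*Best gain.* Let upper signs refer to the full-torque law and lower signs to the transverse law. The characteristic polynomial of (11) is $P(p)=p^2+\kappa c_0p+\omega(\omega\pm\kappa\ell)$. It has a double root $-r_*$ at $\beta=\beta_*$, where
$$\beta_*=\frac{2\omega}{K\mp L},\qquad r_*=\omega\sqrt{\frac{K\pm L}{K\mp L}}.$$
For $\beta<\beta_*$, the decay rate is at most $\kappa c_0/2<r_*$. For $\beta>\beta_*$, we have $P(-r_*)=-\omega K(\beta-\beta_*)<0$, so one root exceeds $-r_*$. Thus $r_*$ is the best local rate. The load raises it when the axial torque is kept, and lowers it when that torque is discarded.

*Coulomb friction.* A constant load coincides with Coulomb friction while $\dot\alpha>0$. Near alignment, $\dot\alpha=\omega+O(\delta)$. On the whirl of Theorem 4, the relation $\cos(\alpha-\varphi)=-a$ from Appendix A gives $\alpha'=\varphi'+O(\ell^2)>0$. The local stability and instability statements, and the stable whirls, therefore also hold for Coulomb friction. The statements about large initial misalignments are proved for a constant load.

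*Finger pads.* The point contacts of [3], [4] matter. A pad stiffness $k_r$ about the line joining the fingers, modeled by adding $-\beta k_rm_2$ to $\dot m_2$, increases the determinant in (11) by $\beta k_r\kappa c_0$. This raises the threshold and can remove it.

## VI. CONCLUSIONS

In the loaded point-contact model, discarding the axial torque imposes the exact speed requirement $\omega\ge\beta L$. When it is violated, almost no initial misalignment is corrected. We found a stable whirl and its amplitude near the threshold, and for any fixed $\mu>1$ with a stiff enough grasp. Feeding back the full torque gives local exponential stability at every gain and speed, and needs no estimate of the load. The global behavior of soft grasps, loads that vary with the valve angle, and an experimental test of (19) remain open.

## APPENDIX

### A. Control Laws in Polar Coordinates

We prove Lemma 1. From (3),
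$$(1-s^2)\,v=c\,(g-sz_V)-\ell\,z_V\times g.$$
Also $s=\rho\sin\chi$ and $z\cdot(z_V\times g)=-\rho\cos\chi$. Hence $v\cdot z=-\rho a$, where
$$a=\frac{q\,(c\sin\chi-\sin\lambda\cos\chi)}{1-s^2}. \tag{21}$$
Substituting in (6), with $\dot z=\dot\delta\,e_\delta+\rho\dot\varphi\,e_\varphi$, gives the two differential equations in (8).

Since $v\cdot z=\rho\cos(\alpha-\varphi)$, we have $|a|\le1$. The speed $\|\dot z\|$ equals $\kappa|v\cdot z|$ under (4), and is at most $\kappa|s|$ under (5). Both are at most $\kappa\rho$, so $|\dot\varphi|\le\kappa$.

To factor (21), use
$$c\sin\chi-\sin\lambda\cos\chi=\sin\xi+(c-\cos\lambda)\sin\chi,$$
$$c^2-\cos^2\lambda=R(\sin^2\lambda-\sin^2\chi)=-R\sin\xi\,\sin(\chi+\lambda).$$
These give $a=h\sin\xi$, with
$$h=q\,\frac{\cos\lambda+cN}{\cos\lambda+c},\qquad N=\frac{1-(R/c)\sin\lambda\sin\chi\cos\chi}{1-R\sin^2\chi}.$$
Smoothness, periodicity and the two special values follow from this formula.

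On $D$ we have $c^2=q^2-\ell^2+R\cos^2\chi>R\cos^2\chi$. The numerator of $N$ therefore lies between $1-|s|\sin\lambda$ and $1+\sin\lambda$. The Cauchy–Schwarz inequality gives $1-|s|\sin\lambda\ge\cos\lambda\sqrt{1-s^2}$. Since $q^2\le1-s^2\le1$,
$$\cos\lambda\le N\le(1+\sin\lambda)/q^2.$$
As $h/q$ is a convex combination of $1$ and $N$, the bounds on $h$ follow. ∎

### B. Derivative of the Lyapunov Function

We prove (14). Write $\dot\xi=\nu-\kappa w$, where $\kappa w=\kappa a\cos\chi+\dot f+\dot\lambda$. Since $f+\lambda=\eta-\xi$,
$$\frac{d}{dt}\big(f+\lambda+\tfrac12\sin2\xi\big)=\dot\eta-2\dot\xi\sin^2\xi=\nu\cos2\xi-\kappa a\cos\chi+2\kappa w\sin^2\xi.$$
Lemma 2 gives $\dot\Phi=-\kappa qh\sin^2\xi-\kappa\ell a\cos\chi$. Using $\gamma\nu=\kappa(1-\gamma)/2$, we obtain
$$\dot U/\kappa=-qh\sin^2\xi+(1-\gamma)A+\gamma B, \tag{22}$$
where
$$A=-\ell\big(a\cos\chi+\tfrac12\cos2\xi\big),\qquad B=-2\ell w\sin^2\xi.$$

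To bound $A$, expand $\cos\chi=\cos(\xi+\lambda)$ and use $h|\sin\xi\cos\xi|\le h^2\sin^2\xi+\frac14\cos^2\xi$. This gives
$$A\le\ell\big(h^2+h\sin\lambda+\tfrac12\big)\sin^2\xi-\tfrac\ell4\cos^2\xi.$$
On $D_1$, by (9),
$$\frac{\ell}{qh}\big(h^2+h\sin\lambda+\tfrac12\big)\le\frac{\ell}{q^2}\left(\frac43+\frac13+\frac1{1.88}\right)<\frac45.$$

To bound $B$, use (7), (9), $|\dot\delta|\le\kappa\rho$ and $\tan\lambda<1/2$:
$$|w|\le1+\Big(\frac1q-1\Big)+\frac{\rho^2}{q}=\frac{2-q^2}{q}.$$
Since $q(2-q^2)<1.09$ on $[0,1]$,
$$\frac{2\ell|w|}{qh}\le\frac{2q(2-q^2)}{3\cdot0.94}<\frac45.$$

Substituting both bounds in (22) yields
$$\dot U/\kappa\le-\tfrac15qh\sin^2\xi-\tfrac\ell4(1-\gamma)\cos^2\xi.$$
Finally, $qh\ge0.94q^2\ge2.82\ell$ and $\kappa\ell(1-\gamma)/4=r$. This proves (14). ∎
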